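\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{col}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathscr{F}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A short proof of adaptive synchronization for directed networks with mutually adapting neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the adaptive synchronization theorem of Lu, Liu and Chen. The nodes satisfy a generalized QUAD condition and contract in the uncoupled directions. The initial coupling is directed, and neighbors adapt their weights mutually, as the original argument also requires. The proof uses no left eigenvector, invariance lemma, spectral gap or Barbalat lemma. It shows that the left eigenvector in the algorithm can be replaced by any positive probability vector, that solutions are global, and that the weights converge. A separate argument treats one-way adaptation on strongly connected networks with globally Lipschitz nodes and inner coupling symmetric in the QUAD metric.
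\end{abstract}

\end{frontmatter}

\section{Introduction}

A network of $m\ge2$ identical, linearly coupled systems is described by
\begin{equation}\label{static}
\dot z^i=\F(z^i)+c\sum_{j=1}^m l_{ij}\Gamma z^j,\qquad i=1,\dots,m,
\end{equation}
where $z^i\in\R^n$, $\Gamma\in\R^{n\times n}$, and $L=(l_{ij})$ has zero row sums. Lu and Chen \cite{LC} used the QUAD condition to obtain synchronization of (\ref{static}) for large $c$. Their threshold depends on the whole network, so it is natural to let each link find its own strength.

For undirected networks this was done in \cite{DeLellis,Yu,LiRen,SA}; see also \cite[Proposition 7]{Chen}. Lu, Liu and Chen \cite[Theorem 1]{LLC} allowed a directed $L$. They scale the adaptation rates by the left null vector $\theta$ of $L$ and show that $\theta$ remains a left null vector of the evolving coupling matrix. They then symmetrize the initial and the evolving matrices, compare the QUAD matrix with $\Gamma$, and apply a spectral gap estimate.

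We show that these steps can be avoided. The adaptive \emph{increments} of the weights are symmetric after scaling, so they dissipate energy edge by edge. Everything else, including the whole directed coupling $L$, is bounded by one fixed quadratic form. We need the sign of this form only at states where no weight is changing, and there $L$ contributes nothing.

The tools are classical. The weighted mean comes from \cite{LC}, and the quadratic penalty on the weights is the usual one \cite{DeLellis,Yu,SA,LLC}. The compactness step is the standard proof of Finsler's lemma \cite{Finsler}. Letting a growing gain absorb a fixed matrix is the principle of high-gain adaptive control \cite{BW,Sun}, and \cite{Yu} already leaves some weights of a network fixed. Our contribution is to apply this principle to $L$ itself.

Section \ref{s2} states the assumptions, and Section \ref{s3} contains the whole proof. Sections \ref{s4} and \ref{s5} are supplements.

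\section{Basic concepts and assumptions}\label{s2}

A solution \emph{synchronizes} if $z^i(t)-z^j(t)\to0$ as $t\to\infty$ for all $i,j$.

\begin{asu}[QUAD]\label{a1}
The map $\F:\R^n\to\R^n$ is continuous, and there are a symmetric positive definite matrix $P$, a matrix $\Phi$ and $\eta>0$ such that
\[
(u-v)^TP[\F(u)-\F(v)]\le (u-v)^T(P\Phi-\eta I)(u-v),\qquad u,v\in\R^n.
\]
\end{asu}

\begin{asu}\label{a2}
The form $q(u)=u^TP\Gamma u$ is nonnegative, and
\[
q(u)=0\quad\Longrightarrow\quad \Gamma u=0\ \text{ and }\ u^TP\Phi u\le0 .
\]
\end{asu}

When $P\Gamma$ is a symmetric positive semidefinite matrix, $q(u)=0$ already implies $\Gamma u=0$.

\begin{rem}\label{r1}
In \cite{LLC}, $P\Gamma$ is required to be positive semidefinite, and positive definite on $K=\ker(P\Phi)^\perp$. This is used there through the inequality $u^TP\Phi u\le c_1q(u)$, which implies Assumption \ref{a2}. The requirement itself also implies Assumption \ref{a2}, when it is read as saying that $P\Gamma$ restricts to a positive definite operator on $K$. Indeed, then $K\subset\operatorname{Ran}(P\Gamma)$, so $\ker\Gamma\subset\ker(P\Phi)$.

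It cannot be read as mere positivity of $q$ on $K\setminus\{0\}$, because the theorem would then be false. Take $P=I$, $\eta=1$ and
\[
\F(u)=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}u,\qquad
\Phi=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Assumption \ref{a1} holds with equality, and $q(u)=(u_1-u_2)^2$ is positive on the nonzero vectors of $K=\R(1,0)^T$. Yet $z^i=(i,i)^T$ is an unsynchronized equilibrium for every choice of coupling weights.
\end{rem}

\section{Global synchronization of the distributed adaptive algorithm}\label{s3}

Let $\theta_i>0$ with $\sum_i\theta_i=1$. The algorithm of \cite{LLC} is
\begin{equation}\label{alg}
\left\{\begin{array}{l}
\dot z^i=\F(z^i)+\sum_{j\ne i}w_{ij}\Gamma(z^j-z^i),\\[2pt]
\dot w_{ij}=\theta_i^{-1}q(z^i-z^j),\quad j\in\N(i),\\[2pt]
w_{ij}(0)=l_{ij},
\end{array}\right.
\end{equation}
and the weights with $j\notin\N(i)$ stay constant. The weights are directed, but being neighbors is mutual: $j\in\N(i)$ if and only if $i\in\N(j)$. This is implicit in \cite{LLC}; see Remark \ref{r2}. Let $\E$ be the set of unordered pairs of neighbors.

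\begin{thm}\label{main}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and that the graph $(\{1,\dots,m\},\E)$ is connected. Then every maximal solution of (\ref{alg}) exists for all $t\ge0$ and synchronizes, and every weight has a finite limit.
\end{thm}

Here $L$ is any real matrix with zero row sums. Theorem 1 of \cite{LLC} is the case in which $L$ is irreducible with nonnegative off-diagonal entries and $\theta^TL=0$.

We need one lemma. For $e=(e^1,\dots,e^m)\in(\R^n)^m$, define the quadratic forms
\begin{gather*}
V(e)=\frac12\sum_i\theta_i(e^i)^TPe^i,\qquad
Q(e)=\sum_{\{i,j\}\in\E}q(e^i-e^j),\\
R(e)=\sum_i\theta_i(e^i)^T\Big[(P\Phi-\eta I)e^i+\sum_jl_{ij}P\Gamma e^j\Big].
\end{gather*}

\begin{lem}\label{lem}
There are $c,\gamma>0$ such that $R-cQ\le-\gamma V$ on the subspace $\sum_i\theta_ie^i=0$.
\end{lem}

\begin{proof}
Work on the compact set $\{V=1\}$ in this subspace. If $Q(e)=0$, then the vectors $\Gamma e^i$ are all equal, by Assumption \ref{a2} and connectivity. Their weighted mean is zero, so they all vanish, and Assumption \ref{a2} gives $R(e)\le-\eta\sum_i\theta_i|e^i|^2<0$. Hence the increasing open sets $\{R-cQ<0\}$, $c>0$, cover $\{V=1\}$, and one of them suffices. Let $-\gamma<0$ be the maximum of $R-cQ$ on $\{V=1\}$, and use homogeneity.
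\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\bar z=\sum_i\theta_iz^i$ and $e^i=z^i-\bar z$. For $\{i,j\}\in\E$, put $\sigma_{ij}(t)=\sigma_{ji}(t)=\int_0^tq(e^i-e^j)\,d\tau$. Then $w_{ij}=l_{ij}+\sigma_{ij}/\theta_i$, so
\[
\dot z^i=\F(z^i)+\sum_jl_{ij}\Gamma e^j+\theta_i^{-1}\sum_{j\in\N(i)}\sigma_{ij}\Gamma(e^j-e^i).
\]
Since $\sum_i\theta_ie^i=0$, we have $\dot V=\sum_i\theta_i(e^i)^TP[\dot z^i-\F(\bar z)]$. By Assumption \ref{a1}, the terms without $\sigma$ add up to at most $R(e)$. The two terms containing $\sigma_{ij}$ add up to $-\sigma_{ij}q(e^i-e^j)=-\sigma_{ij}\dot\sigma_{ij}$. As $\sum_\E\dot\sigma_{ij}=Q(e)$, Lemma \ref{lem} gives
\begin{equation}\label{key}
\frac{d}{dt}\Big[V+\frac12\sum_{\E}(\sigma_{ij}-c)^2\Big]\le R-cQ\le-\gamma V .
\end{equation}

Thus $e$ and $\sigma$ are bounded, and so is $\dot z^i-\F(z^i)$. Assumption \ref{a1} with $v=0$ now gives $\frac{d}{dt}(z^i)^TPz^i\le C[1+(z^i)^TPz^i]$ for a constant $C$, so the solution is global.

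Each $\sigma_{ij}$ is bounded and nondecreasing, so the weights converge. The bracket in (\ref{key}) is nonnegative and nonincreasing, so $V$ converges too. By (\ref{key}), $V$ is integrable on $[0,\infty)$. Its limit is therefore $0$.
\end{proof}

\begin{rem}\label{r2}
The sets $\N(i)$ are only called neighborhoods in \cite{LLC}. The algorithm there is designed so that $\sum_k\theta_k\dot w_{kj}=0$ for every $j$, where $w_{jj}=-\sum_{k\ne j}w_{jk}$; this is their Lemma 3. For $\Gamma\ne0$, that identity forces mutual neighborhoods. To see this, start node $i\ne j$ at a point $u$ with $q(u)>0$, and all other nodes at $0$. Then
\[
\sum_k\theta_k\dot w_{kj}(0)=\big(\mathbf 1_{j\in\N(i)}-\mathbf 1_{i\in\N(j)}\big)q(u).
\]
So Theorem \ref{main} places no restriction on the neighborhoods beyond that of \cite{LLC}.
\end{rem}

\begin{rem}
Two steps of the usual argument disappear even for undirected networks. Connectivity enters only through the fact that vectors which agree along edges are all equal, so no Laplacian eigenvalue is needed. Also, monotonicity of the weights takes us from integrability of $V$ to $V\to0$. This passage is asserted without argument in \cite{LLC}. In \cite{SA}, which allows $\eta=0$, it is made with Barbalat's lemma for solutions assumed to be bounded.
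\end{rem}

Since the proof never uses $\theta^TL=0$, the nodes need not compute an eigenvector.

\begin{col}
Theorem \ref{main} remains true if the rates $\theta_i^{-1}$ in (\ref{alg}) are replaced by arbitrary constants $k_i>0$.
\end{col}

\begin{proof}
Let $a=\sum_ik_i^{-1}$ and $\theta_i=(ak_i)^{-1}$, and replace $(P,\eta)$ by $(P/a,\eta/a)$.
\end{proof}

\section{Applications to pinning control and consensus of multi-agents}\label{s4}

Let $\dot s=\F(s)$ on $[0,\infty)$. Following \cite{CLL,LLC}, pin the first node by adding $-w_{10}\Gamma(z^1-s)$ to its equation in (\ref{alg}), where
\[
\dot w_{10}=\theta_1^{-1}q(z^1-s),\qquad w_{10}(0)=\varepsilon\ge0 .
\]

\begin{thm}\label{pin}
Under the hypotheses of Theorem \ref{main}, every maximal solution of the pinned network is global, $z^i-s\to0$ for all $i$, and the weights converge.
\end{thm}

\begin{proof}
Put $e^i=z^i-s$ and $e^0=0$, and add the edge $\{0,1\}$ to $\E$. Now $Q(e)=0$ gives $\Gamma e^i=\Gamma e^0=0$ directly, so Lemma \ref{lem} holds on all of $(\R^n)^m$. Repeat the proof of Theorem \ref{main} with $s$ in place of $\bar z$. The controller contributes $-\varepsilon\theta_1q(e^1)-\sigma_{10}\dot\sigma_{10}\le-\sigma_{10}\dot\sigma_{10}$ to $\dot V$. Hence (\ref{key}) holds, and the rest is unchanged.
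\end{proof}

For linear agents $\F(z)=Az$, suppose that $PA+A^TP-2BB^T<0$ for some symmetric $P>0$. Both assumptions then hold with $\Gamma=\Phi=P^{-1}BB^T$. Theorems \ref{main} and \ref{pin} give consensus without and with a leader.

\section{Global synchronization of Lipschitz networks with one-way adaptation}\label{s5}

One may also run (\ref{alg}) with $\N(i)=\{j\ne i:l_{ij}>0\}$ when this relation is not mutual. By Remark \ref{r2}, the argument of \cite{LLC} does not apply to this variant, and neither does that of Section \ref{s3}. Other adaptive laws for directed graphs appear in \cite{LiWen,Sun}. We can treat the variant under an additional Lipschitz condition. The proof combines the maximum principle for consensus \cite{Moreau} with the familiar device of freezing slowly varying gains.

We use one consequence of the Perron--Frobenius theorem: an irreducible matrix with nonnegative off-diagonal entries and zero row sums has a positive left null vector.

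\begin{thm}\label{oneway}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, $P\Gamma$ is symmetric and $\F$ is globally Lipschitz. Let $L$ be irreducible with nonnegative off-diagonal entries, and let $\N(i)=\{j\ne i:l_{ij}>0\}$. Then the conclusions of Theorem \ref{main} hold.
\end{thm}

\begin{proof}
After a linear change of coordinates and a change of $\eta$, we may assume that $P=I$ and that $\Gamma$ is diagonal and nonnegative. Write $z^i=x^i+y^i$ with $x^i\in\ker\Gamma$ and $y^i\perp\ker\Gamma$. Call $(i,j)$ an arc if $j\in\N(i)$, and let $M=\sum_{\rm arcs}w_{ij}\ge M(0)>0$. Constants $C$ may depend on the solution. The triangle inequality along paths gives
\begin{equation}\label{path}
|y^i-y^j|^2\le C\dot M\qquad\text{for all }i,j.
\end{equation}

\emph{Step 1: it suffices to bound $M$.} For each coordinate $r$, let $d_r=\max_iy^i_r-\min_iy^i_r$, and put
\[
U=\sum_{i,j}|x^i-x^j|^2+\sum_rd_r^2\ \ge\ \max_{i,j}|z^i-z^j|^2 .
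\]
This function is locally Lipschitz in $t$. The coupling neither raises a largest coordinate nor lowers a smallest one, so $\dot d_r\le C\sqrt U$ almost everywhere. The coupling does not act on $x^i$. Inserting $\F(x^j+y^i)$ and using both assumptions, the Lipschitz condition and (\ref{path}), we get
\[
(x^i-x^j)^T[\F(z^i)-\F(z^j)]\le-\eta|x^i-x^j|^2+C\sqrt{U\dot M}.
\]
Since $d_r^2\le C\dot M$, it follows that, almost everywhere,
\begin{equation}\label{U}
\dot U\le-2\eta U+C\sqrt{U\dot M}+C\dot M\le-\eta U+C'\dot M .
\end{equation}
Hence $U\le CM$. Also $\dot M\le CU$, so $M$ and $U$ grow at most exponentially, and the solution is global. If $M$ is bounded, then the weights converge. By (\ref{U}), $U$ is then convergent and integrable, so $U\to0$.

\emph{Step 2: $M$ is bounded.} Otherwise choose $t_k\to\infty$ such that, with $M_k=M(t_k)\to\infty$, every ratio $w_{ij}(t_k)/M_k$ has a limit $a_{ij}$. On each arc, put $b_{ij}=a_{ij}$ if $a_{ij}>0$, and $b_{ij}=1$ otherwise. Complete $(b_{ij})$ to a matrix with zero row sums and no other nonzero off-diagonal entries. It is irreducible. Let $\pi$ be a positive left null vector with $\sum_i\pi_i=1$, and put
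\[
\bar z=\sum_i\pi_iz^i,\qquad e^i=z^i-\bar z,\qquad V_\pi=\frac12\sum_i\pi_i|e^i|^2\le U.
\]
From $2(e^i)^T\Gamma(e^j-e^i)=q(e^j)-q(e^i)-q(e^i-e^j)$ and the choice of $\pi$,
\[
\sum_{\rm arcs}\pi_ib_{ij}(e^i)^T\Gamma(e^j-e^i)=-\frac12\sum_{\rm arcs}\pi_ib_{ij}\theta_i\dot w_{ij}\le-\kappa\dot M
\]
for some $\kappa>0$. Decompose $e^i=x+y$ as above, so that $|y|^2\le C\dot M$ by (\ref{path}). The two assumptions give
\[
(e^i)^T[\F(z^i)-\F(\bar z)]\le-\eta|x|^2+C|x||y|+C|y|^2\le C'\dot M,
\]
and the Cauchy--Schwarz inequality gives $|(e^i)^T\Gamma(e^j-e^i)|\le C(\dot w_{ij}\dot M)^{1/2}$. Writing $w_{ij}=M_kb_{ij}+(w_{ij}-M_kb_{ij})$, we obtain
\begin{equation}\label{frozen}
\dot V_\pi\le(C-\kappa M_k)\dot M+C\sum_{\rm arcs}|w_{ij}-M_kb_{ij}|\,(\dot w_{ij}\dot M)^{1/2},
\end{equation}
with $C$ independent of $k$.

Fix $\delta\in(0,1)$. For large $k$, choose $\tau_k<t_k$ with $M(\tau_k)=(1-\delta)M_k$, and integrate (\ref{frozen}) over $[\tau_k,t_k]$. There are two kinds of arcs.
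\begin{itemize}
\item If $a_{ij}>0$, then $|w_{ij}-M_kb_{ij}|\le(\delta+o(1))M_k$ on this interval, and $\int(\dot w_{ij}\dot M)^{1/2}\le\int\dot M=\delta M_k$.
\item If $a_{ij}=0$, then $|w_{ij}-M_kb_{ij}|\le M_k$, and $\int(\dot w_{ij}\dot M)^{1/2}\le(w_{ij}(t_k)M_k)^{1/2}=o(M_k)$.
\end{itemize}
Since $V_\pi(\tau_k)\le CM_k$ by Step 1,
\[
-CM_k\le V_\pi(t_k)-V_\pi(\tau_k)\le\big(-\kappa\delta+C\delta^2+o(1)\big)M_k^2,
\]
where $C$ does not depend on $\delta$. For $\delta<\kappa/C$ and large $k$, this is a contradiction.
\end{proof}

We do not know whether Theorem \ref{oneway} holds without the Lipschitz condition. Theorems \ref{main} and \ref{pin} do not need it.

\section{Conclusions}

Under Assumptions \ref{a1} and \ref{a2}, the synchronization theorem of Lu, Liu and Chen follows from the single inequality (\ref{key}). Mutual adaptation along a connected graph absorbs any fixed directed coupling through $\Gamma$, so the left eigenvector can be removed from both the proof and the algorithm. The same inequality gives pinning synchronization and consensus. For globally Lipschitz nodes and symmetric $P\Gamma$, one-way adaptation on a strongly connected network also synchronizes.

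\begin{thebibliography}{99}

\bibitem{LLC} W. Lu, X. Liu, T. Chen, Adaptive algorithms for synchronization, consensus of multi-agents and anti-synchronization of direct complex networks, arXiv:2007.14635 (2020).

\bibitem{LC} W. Lu, T. Chen, New approach to synchronization analysis of linearly coupled ordinary differential systems, Physica D 213 (2006) 214--230.

\bibitem{DeLellis} P. DeLellis, M. di Bernardo, F. Garofalo, Novel decentralized adaptive strategies for the synchronization of complex networks, Automatica 45 (2009) 1312--1318.

\bibitem{Yu} W. Yu, P. DeLellis, G. Chen, M. di Bernardo, J. Kurths, Distributed adaptive control of synchronization in complex networks, IEEE Trans. Automat. Control 57 (2012) 2153--2158.

\bibitem{LiRen} Z. Li, W. Ren, X. Liu, M. Fu, Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols, arXiv:1109.3799 (2011).

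\bibitem{SA} S. Y. Shafi, M. Arcak, An adaptive algorithm for synchronization in diffusively coupled systems, arXiv:1309.1794 (2013).

\bibitem{Chen} T. Chen, Synchronization, consensus of complex networks and Lyapunov function approach, arXiv:1806.08892 (2018).

\bibitem{Finsler} P. Finsler, \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen, Comment. Math. Helv. 9 (1936/37) 188--192.

\bibitem{BW} C. I. Byrnes, J. C. Willems, Adaptive stabilization of multivariable linear systems, in: Proc. 23rd IEEE Conference on Decision and Control, 1984.

\bibitem{Sun} Z. Sun, A. Rantzer, Z. Li, A. Robertsson, Distributed adaptive stabilization, arXiv:2105.14004 (2021).

\bibitem{CLL} T. Chen, X. Liu, W. Lu, Pinning complex networks by a single controller, IEEE Trans. Circuits Syst. I 54 (2007) 1317--1326.

\bibitem{LiWen} Z. Li, G. Wen, Z. Duan, W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, arXiv:1312.7377 (2013).

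\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, in: Proc. 43rd IEEE Conference on Decision and Control, 2004.

\end{thebibliography}

\end{document}
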